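# Self-avoiding Walks Need No Random Oracle: Provable O(1)-Word Sampling for Spread Interdiction

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable algorithms for containing an epidemic in the linear threshold model sample random walks that stop at their first self-intersection. Nguyen, Cano, Dinh and Vu proposed generating these walks from short seeds in constant space, but proved their guarantee only for truly random walks. We show that their goal can be reached on every network, with no unproved assumption.

Our main result is an explicit pseudorandom generator, with seed length $O(\log^9(N/\epsilon))$, for adaptive branching programs of size $N$ whose run is discarded if it reads a variable twice. It replaces the random oracle in Pollard's rho walk on an arbitrary weighted directed graph, up to any inverse-polynomial error. Earlier hash families handled walks with uniformly distributed steps, up to constant factors. As a consequence we obtain $(1-1/e-\epsilon)$-approximations for edge and node spread interdiction with $O(1)$ words per sampling thread, $O(1)$ words per stored walk, and a shared table of $\tilde O(k/\epsilon)$ bits for budget $k$. In contrast, sampling the walks with small total variation error requires $\Omega(\sqrt n)$ bits of memory.

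## 1 Introduction

A platform that wants to contain a rumor can suspend only a few accounts or links, and it must choose them from billions. For the linear threshold (LT) model, Nguyen, Cano, Dinh and Vu [1] reduced this choice to sampling. One follows a random walk backwards from a random node until it reaches an infected source, dies, or meets itself. The walks that reach a source are *hitting self-avoiding walks* (HSAWs), and the goal is to cut as many of them as possible.

The obstacle is memory: to notice that a walk has met itself, one must apparently remember where it has been. The central proposal of [1] is to encode each walk by a generator seed, detect cycles by Floyd's or Brent's method, and so run millions of threads in $O(1)$ space each. The analysis in [1], however, assumes truly random walks, and the cycle tests are offered as heuristics.

This gap is an instance of a basic problem. Floyd's method needs a node to make the same random choice each time it is visited. As with Pollard's rho method [5], the usual analysis therefore assumes a *random oracle*, a free table of independent choices, one per node. Chen, Jin, Williams and Wu [7] and Lyu and Zhu [8] removed the oracle for walks in which every step is uniform over the whole domain. Their analyses use this uniformity, and they bound visiting probabilities up to constant factors. To our knowledge, no generator with polylogarithmic seed was known for general graphs.

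Our contributions are as follows.

- **A generator for self-avoiding computation.** We fool every small adaptive branching program whose runs are discarded on a repeated read, however likely repeats are (Theorem 3).
- **Rho walks on any graph.** A polylogarithmic seed preserves the joint law of the walk's length, its endpoint, and the state of any small automaton that reads it (Theorem 4).
- **Interdiction with $O(1)$ words per thread.** We obtain the $(1-1/e-\epsilon)$ guarantee from essentially as many walks as [1] uses, with polylogarithmic time per step (Theorem 5).
- **A lower bound.** Restricting the observer is necessary, since statistically faithful sampling takes $\Omega(\sqrt n)$ bits (Theorem 1).

The results are theoretical. The polylogarithmic factors are large, and we report no experiments.

**Organization.** Section 2 gives the model and the lower bound. Section 3 introduces self-avoiding programs and our main estimate. Sections 4 and 5 present the sampler and the approximation algorithm. Section 6 discusses related work and Section 7 concludes. The proofs are in the appendix.

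## 2 Models and Problem Definitions

### 2.1 Linear Threshold Model

A network is a directed graph $(V,E)$ on $n\ge2$ nodes, with weights $w(u,v)\ge0$ satisfying $\sum_u w(u,v)\le1$. Each node $v$ is a source independently with probability $p(v)$. We use the live-edge form of the LT model [2], in which every node independently receives an *instruction*

$$\omega(v)=\begin{cases}\mathsf{source}&\text{with probability }p(v),\\ u&\text{with probability }(1-p(v))\,w(u,v),\\ \mathsf{none}&\text{otherwise.}\end{cases}$$

The *trace* from $v$ is the sequence $v_1=v$, $v_{i+1}=\omega(v_i)$. It ends at the first $v_t$ whose instruction is $\mathsf{source}$, $\mathsf{none}$, or one of $v_1,\dots,v_t$. In the first case the trace *hits* and is an HSAW. A node is infected exactly when its trace hits. A *random HSAW* is the trace from a uniform node, conditioned on hitting.

With $p\equiv0$ and row sums equal to one, a trace is the rho walk of an arbitrary Markov chain.

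The network is read-only. We assume that each node's in-weights are stored as prefix sums, so that random bits can be decoded into an instruction by binary search.

### 2.2 Spread Interdiction in Networks

Let $\mathbb D(T)$ be the decrease in the expected number of infected nodes when a set $T$ of edges, or of nodes, is deleted. Given a candidate set $C$ and a budget $k\le|C|$, the problems eSI (edges) and nSI (nodes) of [1] ask for a $k$-subset $T\subseteq C$ maximizing $\mathbb D(T)$. We write $\mathsf{OPT}$ for the maximum and assume that it is positive.

Deleting $T$ saves a node exactly when its trace hits and meets $T$. Hence, as observed in [1],

$$\mathbb D(T)=n\cdot\Pr[\text{the trace from a uniform node hits and meets }T].\tag{1}$$

**Memory lower bound.** A *streaming sampler* tosses fresh coins and prints the nodes of a walk in order on a write-only tape. It may depend arbitrarily on the network. Any seed it keeps counts as part of its state.

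**Theorem 1.** *For every large $r$ there is a network on $n=r^2$ nodes with the following property. Any streaming sampler whose output is within total variation distance $1/12000$ of a random HSAW needs at least $\sqrt n/64$ bits of state.*

A small sampler therefore cannot reproduce the law of the walk. By (1), it only has to reproduce the probability of meeting each set $T$.

## 3 Self-avoiding Programs

### 3.1 Definition and Properties

**Definition 1.** A *program* has layers of states $Q_0,\dots,Q_L$, a start state $a_0\in Q_0$, and a set of accepting states in $Q_L$. Each non-final state $a$ has a label $\mathrm{lab}(a)$, naming a variable, and two probability distributions $P^+(a,\cdot)$ and $P^-(a,\cdot)$ on the next layer. On an input $x$ of signs, the program moves from $a$ according to $P^{x_{\mathrm{lab}(a)}}(a,\cdot)$. It has *size* $N$ if it has at most $N$ states and its labels lie in $[N]$.

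A path $(a_s,\dots,a_t)$ *reads* the labels of $a_s,\dots,a_{t-1}$. It is *self-avoiding* if these labels are distinct. The program is not told whether it has repeated a label.

For $y\in\mathbb C^N$ put

$$P_y=P_0+\Delta_y,\qquad P_0=\frac{P^++P^-}{2},\qquad \Delta_y(a,b)=y_{\mathrm{lab}(a)}\,\frac{P^+(a,b)-P^-(a,b)}{2}.$$

The rows of final states are zero. The weight $\mathrm{wt}_y(\gamma)$ of a path is the product of its entries of $P_y$. The *value* of the program is

$$f(y)=\sum_{\gamma\text{ a self-avoiding accepting run}}\mathrm{wt}_y(\gamma).$$

We use three properties.

*Multilinearity.* The polynomial $f$ is multilinear. Thus $f(0)$ is its mean over uniform signs.

*Boundedness.* For $y\in[-1,1]^N$, the matrix $P_y$ defines a Markov chain, so $0\le f(y)\le1$. In particular, $f$ is 1-Lipschitz in each coordinate on this cube.

*Closure.* If $u,u'$ are real vectors with $|u_i|+|u'_i|\le1$, then $y\mapsto f((u_i+u'_iy_i)_i)$ is the value of a program of the same size. Its transition matrices are $P_{u\pm u'}$.

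### 3.2 Stability under Bounded Independence

Throughout, a *$d$-wise independent* vector is a random sign vector any $d$ of whose coordinates are uniform and independent.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $N\ge2$, $0<\epsilon<1/2$ and $\ell=\lceil\log_2(N/\epsilon)\rceil$. If $\xi$ is $c\ell$-wise independent and $0\le\rho\le1/(c\ell^3)$, then every program of size $N$ satisfies*

$$|\mathbb E f(\rho\xi)-f(0)|\le\epsilon.$$

The idea is to show that, for most $\xi$, the polynomial $\lambda\mapsto f(\lambda\xi)$ is bounded on a complex disc. Its Taylor series can then be truncated at low degree, where bounded independence applies. To get the bound, we first ignore self-avoidance and then restore it.

Let $\mathrm{seg}(\gamma)$ be the least number of consecutive blocks, each without a repeated label, into which the reads of $\gamma$ can be cut. Put $\beta=(4/3)^{1/6}$.

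**Definition 2.** A program is *$\ell$-tame* if it has at most $2^\ell$ states and, from every state, the rest of the run under $P_0$ satisfies $\mathbb E\,\beta^{\mathrm{seg}}\le2^\ell$.

Every program lies between two tame ones.

**Lemma 1.** *Let $f$ be the value of a program of size $N$, and let $\kappa\ge1$ be an integer. There are programs with values $f^-$ and $f^+$ such that*

$$f^-\le f\le f^+\ \text{ on }[-1,1]^N,\qquad f^+(0)-f^-(0)\le(4/5)^\kappa.$$

*Both are $\ell$-tame for every $\ell\ge\kappa+1+\log_2N$. They use extra labels, on which their values do not depend.*

Next consider the kernel $K_y=(I-P_y)^{-1}$. Its entry $K_y(a,b)$ is the total weight of *all* paths from $a$ to $b$, so it need not be multilinear. Its homogeneous part of degree $j$ in $y$ is

$$K_y^{(j)}=(K_0\Delta_y)^jK_0.\tag{2}$$

**Lemma 2.** *There is an absolute constant $c_1\ge1$ with the following property. If a program is $\ell$-tame and $\xi$ is $16\ell$-wise independent, then with probability at least $1-2^{-2\ell}$,*

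$$|K^{(j)}_\xi(a,b)|\le(c_1\ell^2)^j\big(K_0(a,b)+2^{-3\ell}\big)\qquad\text{for all }j\ge1\text{ and all }a,b.$$

The last lemma restores self-avoidance. It says that control of the two-point kernels is enough, even for complex weights.

**Lemma 3.** *Consider a program with at most $2^\ell$ states, and let $y$ be a complex vector. Suppose that whenever $b$ lies in a later layer than $a$,*

$$K_0(a,b)>0\qquad\text{and}\qquad\left|\frac{K_y(a,b)}{K_0(a,b)}-1\right|\le\frac1{1280\,\ell}.$$

*Then $|f(y)|\le4$.*

## 4 Scalable HSAW Sampling Algorithm

### 4.1 The Generator

We amplify Theorem 2 by the polarizing random walk of Chattopadhyay, Hatami, Hosseini and Lovett [11]. Put $\ell=\lceil\log_2(N/\epsilon)\rceil$. The seed describes $I=O(\ell^7)$ independent vectors $\xi^1,\dots,\xi^I$, each $O(\ell)$-wise independent. The parameters $I$, $\rho=\Theta(\ell^{-3})$ and $B=O(\ell)$ are fixed in Appendix A.6.

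**Algorithm 1: coordinate $i$ of $\mathsf{Gen}(s)$.**

1. Set $y=0$.
2. For $t=1,\dots,I$, replace $y$ by $y+\rho(1-|y|)\xi^t_i$, rounded away from zero to a multiple of $2^{-B}$.
3. Return $+1$ if $y\ge0$, and $-1$ otherwise.

**Theorem 3 (main theorem).** *For all $N\ge2$ and $0<\epsilon<1/2$, the generator $\mathsf{Gen}$ has seed length $O(\ell^9)$, and every program of size $N$ satisfies*

$$|\mathbb E_s f(\mathsf{Gen}(s))-f(0)|\le\epsilon.$$

*Given read-only access to the seed, any coordinate is computable in time $\mathrm{poly}(\ell)$ with $O(\ell)$ bits of workspace.*

### 4.2 Generating HSAWs on a Thread

Give each node its own block of coordinates of $\mathsf{Gen}(s)$, and decode that block into an instruction $\omega_s(v)$. The randomness is indexed by nodes rather than by time. A walk that meets itself therefore cycles forever, and Floyd's test is exact.

**Algorithm 2: $\mathsf{Trace}(s,v)$.**

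1. Set $\mathit{slow}=\mathit{fast}=v$.
2. Do the following twice. If $\omega_s(\mathit{fast})=\mathsf{source}$, return *hit*. If it is $\mathsf{none}$, return *fail*. Otherwise set $\mathit{fast}=\omega_s(\mathit{fast})$.
3. Set $\mathit{slow}=\omega_s(\mathit{slow})$. If $\mathit{slow}=\mathit{fast}$, return *fail*. Otherwise go to step 2.

A trace with $t$ nodes takes $O(t)$ evaluations of $\omega_s$. Every reported hit is self-avoiding, and it can be rebuilt from $(s,v)$.

**Theorem 4.** *Let $W\ge1$, $0<\epsilon<1/2$ and $\ell=\lceil\log_2(nW/\epsilon)\rceil$. There is a choice of parameters for which the seed has $O(\ell^9)$ bits, $\omega_s(v)$ is computable in time $\mathrm{poly}(\ell)$ and workspace $O(\ell)$, and the following holds.*

*Fix any network on $n$ nodes, any start node, and any $W$-state automaton that reads the nodes of the trace. The law of the triple*

$$(\text{length of the trace},\ \text{its last instruction},\ \text{final state of the automaton})$$

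*under $\omega_s$ is within total variation distance $\epsilon$ of its law under independent instructions.*

An automaton with $O(n)$ states detects whether a trace meets a given set of edges or nodes. Hence all the probabilities in (1) are preserved, and so is the mean length of a trace.

## 5 Approximation Algorithms

Independent seeds would cost polylogarithmic memory per thread. To reach $O(1)$ words, we arrange the threads in independent groups and use pairwise independent seeds within each group. Capping each group's count gives exponential concentration and keeps the objective submodular.

**Algorithm 3: edge or node spread interdiction.** Put $A=\lceil60/\epsilon\rceil$. For phases $i=0,1,2,\dots$, do the following.

1. Put $G=A2^i$ and $g=\lceil6A\ln(4(i+1)^2n^{2k}/\delta)\rceil$. Use Theorem 4 with $W=2(n+1)$ and error $1/(2nG)$. Append to the seed enough bits to choose a start node within distance $1/(2nG)$ of uniform.
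2. Let $\mathbb F$ be a binary field with $G\le|\mathbb F|\le G^{O(1)}$, and view seeds as vectors over $\mathbb F$. For each group $j\le g$, store two uniform vectors $s_j,s'_j$ in a shared table.
3. Run $G$ threads in each group, indexed by distinct $x\in\mathbb F$. Thread $(j,x)$ runs Algorithm 2 with seed $xs_j+s'_j$, computing each seed word when it is needed. If it hits, record $(j,x)$.
4. Let $Z_j(T)$ count the hits of group $j$ that meet $T$. Choose $k$ candidates $\hat T$ greedily for
$$\bar Y(T)=\frac1g\sum_j\min\{Z_j(T),3A\}.$$
5. If $\bar Y(\hat T)\ge A/4$, return $\hat T$.

**Theorem 5.** *Let $0<\epsilon,\delta<1/2$ and $\ell=\lceil\log_2(n^2/(\epsilon\delta\,\mathsf{OPT}))\rceil$. For both eSI and nSI, with probability at least $1-\delta$, Algorithm 3 stops in a phase with $2^i\le n/\mathsf{OPT}$ and returns $\hat T$ with*

$$\mathbb D(\hat T)\ge(1-1/e-\epsilon)\,\mathsf{OPT}.$$

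*These phases have the following costs.*

- *They launch $O(k\ell n/(\epsilon^2\mathsf{OPT}))$ threads in total.*
- *A thread takes expected time $\bar\tau\cdot\mathrm{poly}(\ell)$, where $\bar\tau$ is the true mean length of a trace from a uniform node.*
- *A thread uses $O(\ell)$ private bits, and a stored HSAW takes $O(\ell)$ bits.*
- *The shared read-only table has $O(k\ell^{10}/\epsilon)$ bits.*

When $\epsilon$, $\delta$ and $\mathsf{OPT}$ are at least inverse polynomial in $n$, the $O(\ell)$ bits are $O(1)$ words. The number of threads is then essentially the sample threshold of [1], once rejected walks are counted. Without Theorem 3, the table would hold $\Theta(n)$ random words per group.

The greedy step can also regenerate the walks each time it evaluates $\bar Y$. This multiplies the sampling time by $O(k|C|)$, and the *entire* algorithm then runs in $O(k\ell^{10}/\epsilon)$ bits. The same proof covers LT influence maximization, whose objective is $n$ times the probability that a trace with $p\equiv0$ meets the chosen set.

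## 6 Related Work

Khalil, Dilkina and Song [3] gave the greedy approach to LT edge deletion. Nguyen et al. [1] introduced HSAWs and the use of seeds and cycle finding to generate them, building on reverse sampling [4]. Recent work on influence maximization [18, 19] removes the budget from the running time. Our concern is the memory needed to produce a sample.

The closest results are on low-space collision finding. Beame, Clifford and Machmouchi [6] used rho walks with a random oracle for element distinctness. Chen et al. [7] removed the oracle. Lyu and Zhu [8] reduced the seed to $O(\log^3n)$ bits, obtained the full time-space tradeoff, and showed that any constant number of given nodes are visited with the right probability up to a constant factor. Their seed is shorter than ours. Theorem 4 allows arbitrary transition probabilities, arbitrary small observers, and any inverse-polynomial error.

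Forbes and Kelley [9] fooled read-once branching programs in any fixed order. Chen, Lyu, Tal and Wu [10] extended this to adaptive orders, with seed length $O(\log^3)$ in the size and inverse error. Those programs never repeat a variable, on any input. A walk on a graph with cycles has no such guarantee, and enforcing it in the obvious way takes exponential width.

Several of our tools are borrowed. The amplification is from [11], and truncating the Taylor series along a random line appears in [12]. The end of the proof of Lemma 2 is a form of the Forbes–Kelley decomposition. Lemma 3 combines the standard midpoint construction of a Markov path with the Fourier bound of Håstad and Mansour [14, 15]. Theorem 1 adapts the phenomenon behind lower bounds for sampling disjoint sets [16].

## 7 Conclusion

Hitting self-avoiding walks cannot be sampled faithfully in small space. They can be replaced, on every network, by walks with polylogarithmic descriptions that serve equally well for interdiction. The reason is a general fact: discarding runs that repeat a query does not let a small program break our generator. We do not know whether the exponent 9 can be lowered to the exponent 3 of [7–10].

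## Appendix A: Proofs of Lemmas and Theorems

We use two published facts. Norms are taken over uniform signs, and $g^{(i)}$ denotes the homogeneous part of degree $i$ of a polynomial $g$.

**Fact A** (hypercontractivity [13, Ch. 9]). For a real multilinear $g$ and $1<p\le2\le q$,
$$\|g^{(i)}\|_q\le\Big(\frac{q-1}{p-1}\Big)^{i/2}\|g\|_p.$$

**Fact B** ([14, 15]; see [13, §4.4]). If a $\{0,1\}$-valued function $\Phi$ is a CNF of width $d$, then
$$\sum_S(20d)^{-|S|}|\hat\Phi(S)|\le2.$$

To see this form of the bound, leave each variable free with probability $1/(20d)$. By the switching lemma, the restriction has decision-tree depth at least $t$ with probability at most $4^{-t}$. Its expected Fourier $\ell_1$-norm is thus at most $\sum_t2^t4^{-t}=2$, and this expectation bounds the sum above.

### A.1 Proof of Theorem 1

Take nodes $(i,j)\in\mathbb Z_r\times[r]$, an edge of weight $1/r$ from every $(i+1,j')$ to every $(i,j)$, and $p\equiv1/r$. Traces go around a ring of $r$ layers.

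Let $\mathcal L$ be the event that the output has at least $2r$ nodes. A trace hits at a position in $(2r,3r]$ with probability at least

$$\big((1-\tfrac1r)(1-\tfrac2r)\big)^r(1-\tfrac1r)^{2r}\big(1-(1-\tfrac1r)^r\big)\longrightarrow e^{-5}(1-e^{-1})>\tfrac1{300}.$$

So $\mathcal L$ has probability at least $1/300$ for a random HSAW. Conditioned on $\mathcal L$, the sampler's law and the true law are within distance $\gamma=2\cdot300/12000=1/20$. We condition on $\mathcal L$ from now on.

Let $X,Y\in[r]^r$ list the second coordinates of the first $r$ nodes and of the next $r$ nodes. Under the true law, $X_i\ne Y_i$ for all $i$, and each of $X$ and $Y$ is uniform by symmetry.

Suppose the sampler has $S$ bits of state, and let $Z$ be its state just after printing $r$ nodes. Given $Z$, the vectors $X$ and $Y$ are independent. Let $d_i$ be the distance from uniform of the law of $X_i$ given $(Z,X_{<i})$, and define $d_i'$ likewise for $Y$.

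The law of $X_i$ given $X_{<i}$ alone has average distance at most $2\gamma$ from uniform. Pinsker's inequality and the chain rule $\sum_iI(X_i;Z\mid X_{<i})\le S$ therefore give

$$\frac1r\sum_i\mathbb Ed_i\le2\gamma+\sqrt{S/r}.$$

The same bound holds for $d'_i$.

Given $(Z,X_{<i},Y_{<i})$, the variables $X_i$ and $Y_i$ are independent, with laws $\mu$ and $\nu$, say. They agree with probability

$$\sum_j\mu_j\nu_j\ge\frac1r\Big(\sum_j\min\{\mu_j,\nu_j\}\Big)^2\ge\frac{1-2d_i-2d'_i}{r}.$$

Summing over the first index of agreement,

$$\gamma\ge\Pr[\exists i:X_i=Y_i]\ge\frac1r\sum_i(1-\gamma-2\mathbb Ed_i-2\mathbb Ed'_i)\ge1-9\gamma-4\sqrt{S/r}.$$

Hence $S\ge r/64$. ∎

### A.2 Proof of Lemma 1

An optimal cutting is the greedy one, which starts a new block at the first label already read in the current block. For consecutive paths $\gamma,\gamma'$,

$$\max\{\mathrm{seg}\,\gamma',\ \mathrm{seg}\,\gamma+\mathrm{seg}\,\gamma'-1\}\le\mathrm{seg}(\gamma\gamma')\le\mathrm{seg}\,\gamma+\mathrm{seg}\,\gamma'.\tag{3}$$

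Let $\sigma(a)$ be the expected value of seg for the run from $a$ under $P_0$. For non-final $a$ put

$$c(a)=\sigma(a)-\sum_bP_0(a,b)\sigma(b).$$

By (3), $0\le c(a)\le1$.

**Construction.** The new programs simulate the old one. On each transition out of $a$ they *tick* with probability $c(a)/2$, independently of the transition, and they count the ticks. At the $\kappa$-th tick they enter an idle chain. This chain has one state per layer, reads a new label in each layer, and ignores its value. There are at most $(\kappa+1)N\le2^\kappa N$ states.

The program for $f^-$ accepts if it never idles and the simulated run accepts. The program for $f^+$ also accepts at the end of the idle chain. Coupling with the old chain $P_y$ gives $f^-\le f\le f^+$ on the cube.

**One epoch.** Work under $P_0$, starting from a state $a=a_t$. An *epoch* runs through the first ticking transition, or to layer $L$ if there is none. Let $\tau$ be the layer where it ends and $S$ its value of seg. Let $\alpha$ be the probability that it ticks, and $\chi$ the probability that it repeats a label. Optional stopping gives

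$$2\alpha=\mathbb E\sum_{s=t}^{\tau-1}c(a_s)=\sigma(a)-\mathbb E\sigma(a_\tau).$$

By (3), the right side lies in $[\mathbb ES-1,\mathbb ES]$. Thus $2\alpha\le\mathbb ES\le3$ from every start state.

If the epoch has a second greedy block, then from the start of that block it is again an epoch. Hence $\mathbb ES\le1+3\chi$, and so $2\alpha\le1+3\chi$. The epoch therefore ticks without a repeat with probability at most

$$\min\{\alpha,1-\chi\}\le4/5.$$

A self-avoiding run that reaches the idle chain contains $\kappa$ such epochs in succession. This proves $f^+(0)-f^-(0)\le(4/5)^\kappa$.

**Tameness.** Markov's inequality gives $\Pr[S>6]\le1/2$. Restarting after every six greedy blocks gives $\Pr[S>6i]\le2^{-i}$. Therefore

$$\mathbb E\beta^S\le\sum_{i\ge1}2^{-i}(4/3)^i=2.$$

From any state, a run of the new programs consists of at most $\kappa$ epochs and one idle block. By (3) and the Markov property, $\mathbb E\beta^{\mathrm{seg}}\le2^\kappa\beta\le2^{\kappa+1}$. ∎

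### A.3 Proof of Lemma 2

Put $J=4\ell$, $\eta=2^{-3\ell}$ and $\beta_1=\sqrt\beta$. Choose an integer $r_0=O(\ell)$, and then $\Lambda=O(\ell)$ with $\Lambda\ge1$, so that

$$2^{\ell+1}\beta_1^{-r_0/2}\le\frac\eta2,\qquad\frac1\beta+2^{2\ell-\Lambda}\le\frac1{\beta_1},\qquad2r_0^2\,2^{\ell-\Lambda}\le\frac\eta2.\tag{4}$$

We may assume that $b$ lies in a later layer than $a$, since otherwise $K^{(j)}_y(a,b)=0$ for $j\ge1$.

**Step 1: multilinear pieces.** Let $M_y(a,u)$ be the total weight of self-avoiding paths from $a$ to $u$ whose reads include $\mathrm{lab}(u)$. It is zero for final $u$. Let $H_y(u,b)$ be the total weight of self-avoiding paths from $u$ to $b$ with at least one read. Greedy cutting gives

$$K_y(a,b)=\sum_{r\ge1}(M_y^{r-1}H_y)(a,b).\tag{5}$$

Every entry $g$ of $M_y$ or $H_y$ is multilinear and takes values in $[0,1]$ on the cube. With $p=1+1/\Lambda$,

$$\|g\|_p\le g(0)^{1/p}\le2\big(g(0)+2^{-\Lambda}\big).$$

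Fact A now gives, with $R_1=8\sqrt{\ell\Lambda}=O(\ell)$,

$$\|g^{(i)}\|_{16\ell}\le R_1^i\big(g(0)+2^{-\Lambda}\big)\qquad(i\ge0).\tag{6}$$

**Step 2: moments for $1\le j\le J$.** Let $q=2\lceil J/j\rceil$, so that $8\ell\le qj\le16\ell$. The $q$-th power of $K^{(j)}_\xi(a,b)$ has degree at most $16\ell$ in $\xi$. We may therefore compute its mean with fully independent signs.

Let $\bar M$ and $\bar H$ be $M_0$ and $H_0$ with $2^{-\Lambda}$ added to every entry. In the $r$-th term of (5), there are at most $r^j$ ways to distribute degree $j$ among the $r$ factors. At most $j$ of the resulting factors are nonconstant. Hölder's inequality and (6) give

$$\|K^{(j)}(a,b)\|_q\le R_1^j\sum_{r\ge1}r^j(\bar M^{r-1}\bar H)(a,b).\tag{7}$$

For the terms with $r>r_0$, let $h(a)\in[1,2^\ell]$ be the mean of $\beta^{\mathrm{seg}}$ from $a$. Conditioning on the start of the second greedy block shows that $M_0h\le h/\beta$. By (4), $\bar Mh\le h/\beta_1$. The entries of $\bar H$ are at most 2, so

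$$(\bar M^{r-1}\bar H)(a,b)\le2^{\ell+1}\beta_1^{1-r}.$$

By (4), these terms contribute to the sum in (7) at most

$$\frac\eta2\,\beta_1\sum_{r\ge1}r^j\beta_1^{-r/2}\le\eta\cdot O(j)^j.$$

For the terms with $r\le r_0$, note that $M_0$ has row sums at most 1 and $H_0$ has entries at most 1. The added matrix has row sums at most $z=2^{\ell-\Lambda}$. Each entry of $\bar M^{r-1}\bar H-M_0^{r-1}H_0$ is therefore at most $(1+z)^r-1\le2r_0z$. By (4) and (5), these terms contribute at most $r_0^j(K_0(a,b)+\eta/2)$.

Altogether, for some $R=O(\ell^2)$ with $R\ge1$,

$$\|K^{(j)}(a,b)\|_q\le(R/2)^j(K_0(a,b)+\eta).$$

By Markov's inequality, the bound

$$|K^{(j)}_\xi(a,b)|\le R^j(K_0(a,b)+\eta)\tag{8}$$

fails with probability at most $2^{-jq}\le2^{-8\ell}$. A union bound shows that (8) holds for all $a,b$ and all $j\le J$ with probability at least $1-2^{-2\ell}$.

**Step 3: higher degrees.** Assume that (8) holds for all $j\le J$. Since $K_0(a,b)\le1$, the entries of $K^{(j)}_\xi$ have modulus at most $2R^j$ for $0\le j\le J$. By (2),

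$$K^{(j+J+1)}_\xi=K^{(J)}_\xi\,\Delta_\xi\,K^{(j)}_\xi.$$

The absolute row sums of $\Delta_\xi$ are at most 1. Those of $K^{(J)}_\xi$ are at most $2^{\ell+1}R^J\le(2R)^{J+1}$. By induction, the entries of $K^{(j)}_\xi$ have modulus at most $2(2R)^j$ for every $j$. For $j>J$ this is at most $(4R)^j\eta$. The lemma follows with $c_1\ell^2\ge4R$. ∎

### A.4 Proof of Lemma 3

Put $\theta=1/(1280\ell)$ and $T=8\ell$.

**Step 1: bisection.** Generate a run by $L$ choices. First choose $a_L$ with weight $K_y(a_0,a_L)$. Then bisect $[0,L]$ recursively. For an interval $[s,t]$ with $t-s\ge2$, choose the state $u$ in layer $\lfloor(s+t)/2\rfloor$ with weight

$$\frac{K_y(a_s,u)\,K_y(u,a_t)}{K_y(a_s,a_t)}.$$

The weights in each choice sum to 1. Over a whole run $\gamma$, their product telescopes to $\mathrm{wt}_y(\gamma)$. Since $L\le2^\ell$, each state is determined by a chain of at most $\ell+1$ choices: its own and those of its ancestors.

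A *context* $z$ is either the first choice, or an interval together with the states at its ends. Let $\mu_z$ be the probability distribution of the choice in context $z$ when $y=0$. By hypothesis, the weights at $y$ are $\mu_z(u)(1+\delta_z(u))$, where

$$|\delta_z(u)|\le\frac{3\theta+\theta^2}{1-\theta}\le4\theta,\qquad\sum_u\mu_z(u)\delta_z(u)=0.$$

**Step 2: rejection sampling.** For every context $z$, draw $T$ independent proposals from $\mu_z$. Attach to each proposal $u$ a coin, whose values $\pm1$ have the complex weights $(1\pm\delta_z(u))/2$. Take the product of all these measures. Each factor has total mass 1.

The choice in context $z$ is the first proposal whose coin is $+1$. A single trial is rejected with total weight $1/2$. Hence the weight of returning $u$ at trial $t$ is

$$2^{-t}\mu_z(u)(1+\delta_z(u)).$$

Say that the procedure *overflows* if some chain of choices needs more than $T$ trials in total. This depends only on the trial counts, and a run uses each context at most once. Therefore

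$$\text{weight of \{no overflow, and the run is }\gamma\}=\pi\cdot\mathrm{wt}_y(\gamma),\tag{9}$$

where $\pi$ is the probability of no overflow when the counts are independent geometric variables with parameter $1/2$. In particular, $\pi$ depends on neither $\gamma$ nor $y$.

A given chain overflows with probability at most

$$\Pr[\mathrm{Bin}(T,\tfrac12)\le\ell]\le2^\ell(3/4)^T\le2^{-2\ell}.$$

There are at most $2^\ell$ chains, so $\pi\ge1/2$.

**Step 3: a narrow CNF.** Fix all the proposals. For each layer, a decision tree of depth at most $T$ in the coins returns either the state in that layer or "overflow".

Let $\Phi$ indicate that there is no overflow and that the run is self-avoiding and accepting. Then $\Phi=0$ exactly when one of the following occurs:

- some tree returns "overflow";
- two trees return states with the same label;
- the tree for layer $L$ returns a non-accepting state.

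Each of these is witnessed by at most two root-to-leaf paths. So $\Phi$ is a CNF of width $2T=16\ell$.

The weighted sum of $\Phi$ over the coins is its multilinear extension, evaluated at the numbers $\delta_z(u)$ of the fixed proposals. These have modulus at most $4\theta=1/(20\cdot16\ell)$. By Fact B, the sum has modulus at most 2.

The proposals follow a true probability distribution. Averaging over them and using (9) gives $\pi|f(y)|\le2$. ∎

### A.5 Proof of Theorem 2

We first prove the following claim. If a program is $\ell$-tame, $\xi$ is $16\ell$-wise independent, and $\rho\le c_2/\ell^3$ for a suitable absolute constant $c_2>0$, then

$$|\mathbb Ef(\rho\xi)-f(0)|\le8\cdot2^{-\ell}.\tag{10}$$

**Smoothing.** Modify the program so that at each step, with probability $\zeta=2^{-2\ell}$, it jumps to a uniform state of the next layer. Denote its value and kernel by $\tilde f$ and $\tilde K$. On the cube, $|\tilde f-f|\le L\zeta\le2^{-\ell}$.

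For $a\in Q_s$ and $b\in Q_t$ with $s<t$, decomposing by the last jump gives the polynomial identity

$$\tilde K_y(a,b)=(1-\zeta)^{t-s}K_y(a,b)+\sum_{i=s+1}^t\frac{\zeta(1-\zeta)^{t-i}}{|Q_i|}\sum_{u\in Q_i}K_y(u,b).$$

This is a convex combination of entries of $K_y$. The term $i=t$ shows that $\tilde K_0(a,b)\ge2^{-3\ell}$. On the event $\mathcal E$ of Lemma 2, it follows that

$$|\tilde K^{(j)}_\xi(a,b)|\le2(c_1\ell^2)^j\tilde K_0(a,b)\qquad(j\ge1).$$

Put $r=1/(5120c_1\ell^3)$. Summing the geometric series shows that the smoothed program satisfies the hypothesis of Lemma 3 at $y=\lambda\xi$, for every complex $\lambda$ with $|\lambda|\le r$. Thus, on $\mathcal E$, we have $|\tilde f(\lambda\xi)|\le4$ throughout this disc.

**Truncation.** On $\mathcal E$, Cauchy's estimate gives $|\tilde f^{(j)}(\xi)|\le4r^{-j}$. Let $\rho\le r/2$ and put

$$g(\xi)=\sum_{j\le\ell}\rho^j\tilde f^{(j)}(\xi).$$

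Then $|\tilde f(\rho\xi)-g(\xi)|\le4\cdot2^{-\ell}$ on $\mathcal E$.

Since $\tilde f$ is multilinear and $\xi$ is $2\ell$-wise independent, $\mathbb Eg=\tilde f(0)$. Parseval's identity likewise gives $\mathbb Eg^2\le1$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $2^{-2\ell}+2^{-\ell}$ to $\mathbb E|\tilde f(\rho\xi)-g(\xi)|$. Adding the two smoothing errors proves (10).

**General programs.** Now let $\ell$ be as in the theorem. Apply Lemma 1 with $\kappa=\lceil4\log_2(2/\epsilon)\rceil$, so that $(4/5)^\kappa\le\epsilon/2$. Extend $\xi$ to the extra labels by independent signs. Apply (10) to $f^\pm$ with $\ell'=\kappa+1+\ell=O(\ell)$. Then

$$\mathbb Ef(\rho\xi)\le\mathbb Ef^+(\rho\xi)\le f^+(0)+\epsilon/2\le f(0)+\epsilon.$$

The lower bound follows in the same way from $f^-$. ∎

### A.6 Proof of Theorem 3

Let $\epsilon_1=(\epsilon/N)^{c_3}$. Theorem 2 with error $\epsilon_1$ supplies an independence parameter $O(\ell)$ and a step size $\rho=\Theta(\ell^{-3})$, which we take to be a power of two. Put

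$$I=\lceil8\rho^{-2}\ln(2N/\epsilon)\rceil,\qquad B=\lceil\log_2(N/\epsilon_1)\rceil.$$

We have $I=O(c_3^6\ell^7)$ and $\epsilon_1=2^{-\Omega(c_3\ell)}$. A large constant $c_3$ therefore ensures $2I\epsilon_1\le\epsilon/2$.

Let $y^t\in[-1,1]^N$ be the vector after round $t$ of Algorithm 1. Conditioned on $y^{t-1}$, the closure property and Theorem 2 show that the unrounded update changes the mean of $f$ by at most $\epsilon_1$. Rounding changes $f$ by at most $N2^{-B}\le\epsilon_1$. Hence

$$|\mathbb Ef(y^I)-f(0)|\le\epsilon/2.$$

Fix a coordinate $i$ and put $e_t=1-|y^t_i|$. Rounding away from zero cannot increase $e_t$. So $e_t\le e_{t-1}(1\pm\rho)$, with a sign that is uniform given the past. It follows that

$$\mathbb E\sqrt{e_t}\le(1-\rho^2/8)\,\mathbb E\sqrt{e_{t-1}},\qquad\mathbb Ee_I\le\mathbb E\sqrt{e_I}\le\frac\epsilon{2N}.$$

Replacing $y^I$ by its signs thus changes the mean of $f$ by at most $\epsilon/2$.

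Finally, realize each $\xi^t$ as one bit of the evaluations of a random polynomial of degree $O(\ell)$, over a binary field with $O(\ell)$-bit elements. This takes $O(\ell^2)$ seed bits per round, and $O(\ell^9)$ in total. Horner's rule and the update of $y$ use $O(\ell)$ bits of workspace. ∎

### A.7 Proof of Theorem 4

Give each node a block of $O(\ell)$ bits, decoded through the prefix sums. Choose the length so that uniform bits give a vector of instructions within distance $\epsilon/2$ of the true law. It remains to compare uniform bits with $\mathsf{Gen}(s)$.

Fix $t\le n$, an automaton state $q$, and an instruction $\iota$. Let $\mathcal A(t,q,\iota)$ be the event that all of the following hold:

- the nodes $v_1,\dots,v_t$ exist and are distinct;
- the automaton is in state $q$ after reading them;
- $\omega(v_t)=\iota$.

Its indicator is the value of a program of size $\mathrm{poly}(nW/\epsilon)$. The program follows the instructions for $t$ nodes. It stores the current node, the automaton's state, and the bits read so far from the current block. If the walk ends early, it idles on dummy labels and rejects. The program does not test distinctness: the nodes are distinct exactly when the labels read are distinct.

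For $\iota\in\{\mathsf{source},\mathsf{none}\}$, the event $\mathcal A(t,q,\iota)$ is exactly the outcome $(t,\iota,q)$.

For $\iota=u\in V$, the outcome $(t,u,q)$ is $\mathcal A(t,q,u)$ minus the subevent in which $u$ is new. The indicator of that subevent is the value of the same program, extended to read one bit of the block of $u$.

There are at most $nW(n+2)$ outcomes, and each is a difference of at most two program values. Theorem 3 with error $\epsilon/(4nW(n+2))$ completes the proof. ∎

### A.8 Proof of Theorem 5

In phase $i$ put $u(T)=G\,\mathbb D(T)/n$ and $u^*=G\,\mathsf{OPT}/n$. Call the phase *early* if $u^*\le A$, that is, if $2^i\le n/\mathsf{OPT}$. Phase 0 is early, and the last early phase has $u^*>A/2$.

**Estimation.** Fix an early phase and a feasible set $T$. Each thread has a uniform seed. The seeds are pairwise independent within a group, and different groups are independent. By (1) and Theorem 4, $Z=Z_j(T)$ satisfies

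$$|\mathbb EZ-u(T)|\le1,\qquad\mathrm{Var}\,Z\le\mathbb EZ\le A+1.$$

Let $Y=\min\{Z,3A\}$. The inequality $(x-a)_+\le x^2/(4a)$, valid for $a>0$, gives

$$0\le\mathbb EZ-\mathbb EY\le\frac{\mathrm{Var}\,Z}{4(3A-\mathbb EZ)}\le1.$$

Also $0\le Y\le3A$ and $\mathrm{Var}\,Y\le\mathrm{Var}\,Z\le2A$. Bernstein's inequality over the groups yields

$$\Pr\big[|\bar Y(T)-\mathbb EY|>1\big]\le2e^{-g/(6A)}\le\frac{\delta}{2(i+1)^2n^{2k}}.$$

There are at most $n^{2k}$ feasible sets. So with probability at least $1-\delta$, in every early phase,

$$|\bar Y(T)-u(T)|\le3\qquad\text{for all feasible }T.\tag{11}$$

**Approximation.** Assume (11). The function $\bar Y$ is an average of truncated coverage functions, so it is monotone and submodular. The greedy guarantee [17] gives

$$\bar Y(\hat T)\ge(1-1/e)(u^*-3).$$

In the last early phase this is at least $A/4$, so the algorithm stops in an early phase.

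When it stops, $u^*\ge A/4-3\ge A/5$. Therefore

$$u(\hat T)\ge(1-1/e)u^*-5\ge(1-1/e-25/A)\,u^*\ge(1-1/e-\epsilon)\,u^*.$$

**Resources.** In early phases $g=O(k\ell/\epsilon)$. The values of $G$ double from phase to phase and are at most $An/\mathsf{OPT}$. This gives the bound on the number of threads.

A trace has at most $n$ nodes, and the law of its length is within distance $1/(nG)$ of the true law. Its mean length is thus at most $\bar\tau+1\le2\bar\tau$.

A thread holds its index, two pointers, and the workspace of Theorem 4. Each of these takes $O(\ell)$ bits, and the index alone identifies the walk. The table holds $2g$ vectors of $O(\ell^9)$ bits each. ∎
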